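# The Price of Safe Voting: Virtual Votes, Oriented Matroids and Stretchability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An election can be protected against sybils and abstention by adding virtual votes for the status quo. Meir, Shahaf, Shapiro and Talmon analyzed this mechanism on binary issues, lines and trees, and conjectured that suitable base rules extend it to other metric spaces. We study the question on finite metric spaces, for deterministic, anonymous, unanimous base rules that do not depend on the status quo. If safety is possible with a vanishing share of virtual votes, then the space is a weighted tope graph of a complex of oriented matroids. Conversely, on the regions of any hyperplane arrangement, a bounded number of virtual votes per sybil or absentee suffices. For the regions of a simple pseudoline arrangement we determine the optimal number: it is the least condition number of a straight-line realization. Hence deciding whether a bounded number suffices is $\exists\mathbb R$-hard, and on $N$ alternatives the optimum can be finite and yet $2^{2^{\Omega(\sqrt N)}}$.

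## 1 Introduction

An online community rarely knows who is behind its ballots. Some identities are fake, and some members do not vote. Meir et al. [11] proposed a simple remedy: keep the community's voting rule, and add a fraction $\tau$ of virtual votes for the status quo. The result is *safe* if it lies between the status quo and the outcome of the honest population. The mechanism is *live* if the active honest voters can enforce any outcome.

With a fraction $\sigma$ of sybils and a fraction $\mu$ of absentees, a bias of $\tau=(\sigma+\mu)/(1-\mu)$ gives safety on binary issues, lines and trees. This is one virtual vote per sybil or absentee. Communities also choose rankings, committees and budgets, and Meir et al. conjectured similar tradeoffs in other metric spaces, given suitable base rules.

**Voting with a small bias.** A large bias makes the question easy. For small $\sigma$ and $\mu$, Plurality with $\tau$ somewhat above $1/2$ is safe and live in every space. However, it moves only when most voters name the very same alternative. The appeal of the mechanism in [11] is that its bias disappears together with the threat. We therefore ask which spaces allow a *vanishing bias*, and how many virtual votes per sybil they need. We call this number the *price of safety*.

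**Results.** We consider finite metric spaces and deterministic, anonymous, unanimous base rules that do not depend on the status quo. We prove that

$$\text{hyperplane arrangements}\ \subsetneq\ \text{finite price}\ \subseteq\ \text{vanishing bias}\ \subseteq\ \text{complexes of oriented matroids}.$$

The last inclusion is our main structure theorem. It assumes no coordinates on the space, and no neutrality, independence or consistency of the rule. In two settings we obtain an exact answer.

- If the rule must also be safe when two electorates are merged, then vanishing bias is possible exactly on hyperplane arrangements.
- On a simple pseudoline arrangement, with no extra axiom, the price is finite exactly when the pseudolines can be straightened. It then equals a condition number.

By the second result, finite price has no polynomial-time test unless $\mathrm P=\mathrm{NP}$.

### 1.1 Related Work

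**Sybils and the status quo.** The model and the mechanism are from [11], which extends [15]. The positive results there concern particular domains, and the lower bounds concern particular base rules.

**Structured domains.** Nehring and Puppe [13] characterize strategyproof rules on spaces that are given by binary properties. Median spaces and minimal inconsistent families are central to their theory. Terao [17] extends Arrow's theorem to the regions of a central hyperplane arrangement. In both works the binary issues are part of the model, whereas here they are derived. The linear rules of Section 2, and the separation argument of Section 3.4, follow the theory of scoring rules [18, 19].

**Exchange rates between votes.** The closest technique is due to Berker et al. [2]. They ask how many truthful ballots outweigh one lie in a single-winner election, and prove that Borda's rule is optimal. Their lower bound builds a Lipschitz family of profiles at which all candidates tie, and extracts linear comparisons from its local geometry. Section 4.2 uses this strategy too. Our domain comes with no linear structure, and the tied profiles serve to construct one.

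**Oriented matroids.** Complexes of oriented matroids (COMs) were introduced by Bandelt, Chepoi and Knauer [1]. We use their metric characterization by Knauer and Marc [9], and Djoković's method of embedding graphs in hypercubes [5]. Our hardness results rest on [7, 12, 16].

### 1.2 Structure of the Paper

- Section 2 defines the price and gives a safety–liveness tradeoff for hyperplane arrangements.
- Section 3 proves the structure theorem and the characterization under merging.
- Section 4 proves lower bounds on the price and derives the hardness results.
- Section 5 lists what remains open.

**Main notation.**

| Symbol | Meaning |
|---|---|
| $(A,\delta)$, $r$ | alternatives with their metric; the status quo |
| $\mathcal B(x,y)$ | alternatives between $x$ and $y$ |
| $H^+,H^-,S$ | active honest voters, absent honest voters, sybils |
| $\mathcal G$, $\tau$ | base rule; fraction of virtual votes |
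| $\kappa$, $\lambda$ | price of safety; condition number |
| $M(P)$ | outcomes of large electorates close to $P$ |

## 2 The Basic Setting: Arrangement Domains

### 2.1 Preliminaries

A *domain* is a finite metric space $(A,\delta)$ with $|A|\ge2$. Put
$$\mathcal B(x,y)=\{z:\delta(x,z)+\delta(z,y)=\delta(x,y)\}.$$
If $z\in\mathcal B(x,y)$, then $\mathcal B(x,z)\subseteq\mathcal B(x,y)$.

An *edge* is a pair $u\ne v$ with $\mathcal B(u,v)=\{u,v\}$. A set $C\subseteq A$ is *convex* if it contains $\mathcal B(x,y)$ for all $x,y\in C$. It is *gated* if every $r\in A$ has a *gate* in $C$, that is, a point of $C$ lying in $\mathcal B(r,c)$ for every $c\in C$. Gates are unique.

A *profile* is a nonzero vector $P\in\mathbb N^A$ of vote counts. We identify an alternative with its unit vector, and write $|\cdot|$ for the $\ell_1$ norm. A *base rule* $\mathcal G$ maps profiles to $A$ and satisfies $\mathcal G(na)=a$ for all $n\ge1$ and $a\in A$. The same rule serves for every status quo.

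A population is $V=H^++H^-+S$. Its honest part is $H=H^++H^-$, and its active part is $V^+=H^++S$.

### 2.2 Safety and Its Price

**Definition 1 (Safety).** Let $0<\varepsilon<1$ and $\tau>0$. The rule $\mathcal G$ is *$(\varepsilon,\tau)$-safe* if
$$\mathcal G(V^++qr)\in\mathcal B(r,\mathcal G(H))$$
for all sufficiently large populations with $|S|+|H^-|\le\varepsilon|V|$, all $r\in A$, and all integers $q\ge\tau|V^+|$.

As in the bounds of [11], using more virtual votes than necessary must remain safe.

**Definition 2 (Vanishing bias and price).** The rule $\mathcal G$ has *vanishing bias* if for every $\tau>0$ it is $(\varepsilon,\tau)$-safe for some $\varepsilon>0$. Its *price* $\kappa(\mathcal G)\in[1,\infty]$ is the infimum of those $K\ge1$ for which it is $(\varepsilon,K\varepsilon)$-safe for arbitrarily small $\varepsilon$. The price of the domain is $\kappa(A)=\inf_{\mathcal G}\kappa(\mathcal G)$.

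A finite price implies vanishing bias. Richer ballots do not escape our lower bounds, since a rule can be restricted to the ballots that serve as virtual votes.

### 2.3 The Safety–Liveness Tradeoff

Let $E$ be a finite set of binary *issues*, with weights $w_e>0$. The *weighted Hamming distance* on $A\subseteq\{+1,-1\}^E$ is $\sum_{e:x_e\ne y_e}w_e$. Under this distance, $z\in\mathcal B(x,y)$ exactly when $z$ agrees with $x$ and $y$ wherever they agree.

**Definition 3 (Arrangement domain).** Let affine functions $\ell_e$, $e\in E$, define distinct hyperplanes, each meeting an open convex set $\Omega\subseteq\mathbb R^d$. The sign vectors of the regions into which they cut $\Omega$, with a weighted Hamming distance, form an *arrangement domain* $A$.

A *$K$-chart* of $A$ is such a representation together with points $\varphi(r)\in\Omega$ satisfying
$$1\le r_e\,\ell_e(\varphi(r))\le K\qquad(r\in A,\ e\in E).$$
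The *condition number* $\lambda(A)$ is the infimum of $K$ over all charts, and is $\infty$ if there is none.

Every arrangement domain has a chart: pick a point in each region and rescale the $\ell_e$.

A chart defines a *linear rule*. Fix $a^0\in A$ and put $F_e(P)=\sum_rP_r\,\ell_e(\varphi(r))$. Let $\mathcal G(P)_e$ be the sign of $F_e(P)$, or $a^0_e$ if $F_e(P)=0$. In words, we average the points $\varphi(r)$ of the voters, move slightly towards $\varphi(a^0)$, and elect the region we are in. In particular $\mathcal G(P)\in A$.

**Theorem 1.** *The linear rule of a $K$-chart has price at most $K$, so $\kappa(A)\le\lambda(A)$. If $|S|\le\sigma|V|$ and $|H^-|\le\mu|V|$, then adding $\tau|V^+|$ virtual votes (possibly a fractional number) is both safe and live whenever*
$$\boxed{\ \frac{K(\sigma+\mu)}{1-\mu}\le\tau<\frac{1-\mu-(K+1)\sigma}{K(1-\mu)}\ }$$
*This interval is nonempty iff $(K^2+K+1)\sigma+(K^2+1)\mu<1$.*

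For $K=1$ this is the condition $3\sigma+2\mu<1$ of [11].

*Proof.* Suppose $q\ge K(|S|+|H^-|)$. For every issue $e$,
$$r_eF_e(V^++qr)\ge r_eF_e(H)-K(|S|+|H^-|)+q\ge r_eF_e(H).$$
So if $\mathcal G(H)$ agrees with $r$ on $e$, then so does $\mathcal G(V^++qr)$. This is safety. Since $|V^+|\ge(1-\mu)|V|$, it gives the left inequality and the price bound.

Now let all active honest voters vote for $a$, and let $q=\tau|V^+|$. Then
$$a_eF_e(V^++qr)\ge|H^+|-K|S|-Kq=(1-K\tau)|V^+|-(K+1)|S|.$$
The right inequality makes this positive for every $e$, so $a$ is elected. ∎

**Example 1.**

(a) For rankings of $m\ge2$ candidates under the Kendall distance, take $\ell_{ij}(z)=z_i-z_j$ and let $\varphi(r)$ be the vector of Borda scores. This is an $(m-1)$-chart, and its rule is Borda's.

(b) Consider the feasible bundles of projects under the Hamming distance. Assume that single projects are feasible and that feasibility passes to subsets. Let $k\ge2$ be the largest size of a minimal infeasible bundle, and let $K>k-1$. Put $\varphi(r)_j=1$ for $j\in r$ and $\varphi(r)_j=-K$ otherwise. Let $\Omega$ consist of the points with negative coordinate sum on every minimal infeasible bundle. The coordinate hyperplanes give a $K$-chart, so $\lambda(A)\le k-1$. The rule is a quota rule, as in [4].

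## 3 Beyond Arrangement Domains

We now start from an arbitrary domain and an arbitrary rule.

A set $A\subseteq\{\pm1\}^E$ is a *partial cube* if any two of its points are joined within $A$ by a shortest path of the hypercube. A convex subset $C$ is *antipodal* if it is closed under reversing all the issues that are not constant on $C$. We need only the following description of COMs.

**Fact (Knauer and Marc [9, Theorem 1.1]).** *A graph is the tope graph of a COM if and only if it is a partial cube in which every antipodal set is gated.*

Arrangement domains are the *realizable* COMs of [1], with their regions as topes.

**Theorem 2 (Structure).** *If a domain admits a base rule with vanishing bias, then it is isometric to the set of topes of a COM with a weighted Hamming distance.*

**Corollary 3.** *No base rule has vanishing bias on any of the following domains:*

- *three or more equidistant alternatives;*
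- *committees of exactly $k$ out of $m\ge3$ candidates, $0<k<m$, under the Hamming distance;*
- *integer divisions of a positive integer budget among three or more projects, under the $\ell_1$ distance;*
- *an odd cycle.*

*Proof.* Each contains an odd cycle of edges, while partial cubes are bipartite. ∎

To prove Theorem 2, fix a rule $\mathcal G$ with vanishing bias.

### 3.1 Large Populations

Every sequence of closed subsets of $\mathbb R^A$ has a subsequence that converges in the sense of Kuratowski. Choose one sequence of values of $n$ along which, for every $x\in A$, the sets $\frac1n\mathcal G^{-1}(x)$ converge to a closed set $R_x$. Thus $R_x$ contains all their accumulation points, and each point of $R_x$ is approached along the whole sequence.

The sets $R_x$ cover the nonnegative orthant. For a nonzero real vector $P\ge0$, put
$$M(P)=\{x:P\in R_x\}\ne\emptyset .$$
Since the $R_x$ are closed, $M(P')\subseteq M(P)$ for all $P'$ near $P$.

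**Lemma 4.** *Let $\mathcal G$ be $(\varepsilon,\tau)$-safe. If $P,Q\ge0$, $|Q-P|<\varepsilon|P|$ and $t>\tau|Q|$, then $M(Q+tr)\subseteq\mathcal B(r,m)$ for all $r\in A$ and $m\in M(P)$.*

*Proof.* Let $m'\in M(Q+tr)$. Choose profiles $H_n$ electing $m$ and $W_n$ electing $m'$, with $H_n/n\to P$ and $W_n/n\to Q+tr$. Take $t'<t$ so close to $t$ that both hypotheses still hold for $t'$ and $Q'=Q+(t-t')r$.

Put $q_n=\lfloor t'n\rfloor$ and $V_n^+=W_n-q_nr$. For large $n$ this is a profile, and $V_n^+/n\to Q'$. Let $H_n^+$ be the coordinatewise minimum of $H_n$ and $V_n^+$. Put $H_n^-=H_n-H_n^+$ and $S_n=V_n^+-H_n^+$. For large $n$,
$$|S_n|+|H_n^-|=|V_n^+-H_n|\le\varepsilon|H_n|\le\varepsilon|V_n|,\qquad q_n\ge\tau|V_n^+|.$$
Safety gives $m'\in\mathcal B(r,m)$. ∎

**Lemma 5.** *The following hold.*

(a) *$M(P+tr)\subseteq\mathcal B(r,m)$ for all $t>0$ and $m\in M(P)$.*

(b) *If $P$ is supported on a convex set $C$, then $M(P)\subseteq C$.*

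(c) *$M(P)$ is gated. For small $t>0$, the only element of $M(P+tr)$ is the gate of $r$ in $M(P)$.*

(d) *Every edge equals $M(P)$ for some $P$, and so is gated.*

(e) *If $xy$ is an edge and $P_0\ge0$, then $M(P_0+sx+ty)\subseteq\{x,y\}$ for all $s,t\ge0$ with $s+t$ large.*

*Proof.* (a) Apply Lemma 4 with $Q=P$ and a small $\tau$.

(b) Unanimity gives $a\in M(ta/2)$, so $M(ta)=\{a\}$ by (a). Add the other coordinates of $P$ one at a time, using (a).

(c) For small $t$ we have $M(P+tr)\subseteq M(P)$. By (a), each element of $M(P+tr)$ is then a gate of $r$.

(d) An edge $uv$ is convex. By (b), the closed sets $R_u$ and $R_v$ cover the segment from $u$ to $v$, and no other $R_x$ meets it. By connectedness they intersect on it.

(e) By symmetry let $s\ge t$. Take a safe pair $(\varepsilon,\tau)$ with $\tau\le1/4$. Put $P=\frac s2x+ty$ and $Q=P+P_0$. For large $s$ we have $|P_0|<\varepsilon|P|$ and $\tau|Q|<s/2$. By (b), $M(P)\subseteq\{x,y\}$. Lemma 4 gives $M(Q+\frac s2x)\subseteq\{x,y\}$. ∎

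### 3.2 Recovering the Issues

For $u,v\in A$, define $\Delta_{uv}(c)=\delta(c,v)-\delta(c,u)$. If $uv$ is an edge, it is gated, so $\Delta_{uv}$ takes only the values $\pm\delta(u,v)$. Each edge therefore defines a *cut* of $A$ into two sides.

The next lemma says that an edge crossing this cut defines the same cut. To prove it, we add votes to a tie between $u$ and $v$ for as long as the tie can be maintained.

**Lemma 6.** *If $uv$ and $xy$ are edges and $\Delta_{uv}(x)>0>\Delta_{uv}(y)$, then $\Delta_{xy}=\Delta_{uv}$.*

*Proof.* We have $u\in\mathcal B(x,v)$ and $v\in\mathcal B(y,u)$. Moreover,
$$\Delta_{xy}(u)-\Delta_{xy}(v)=\Delta_{uv}(x)-\Delta_{uv}(y)>0,$$
so $x\in\mathcal B(y,u)$ and $y\in\mathcal B(x,v)$.

We use induction on the finitely many values of $\delta(u,x)$. If $u=x$, then $v\in\mathcal B(y,x)$ forces $v=y$. So assume $u\neq x$.

Choose $P_0$ with $M(P_0)=\{u,v\}$, and put $P(s,t)=P_0+sx+ty$ for $s,t\ge0$. We claim that
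$$M(P(s,t))\subseteq\mathcal B(y,u)\cap\mathcal B(x,v).\tag{1}$$
Indeed, $M(P(s,0))$ is $\{u,v\}$ for $s=0$, and lies in $\mathcal B(x,u)$ for $s>0$. In both cases it lies in $\mathcal B(y,u)$. By Lemma 5(a), adding votes for $y$ keeps it there. The other inclusion is symmetric.

The set of pairs $(s,t)$ with $u,v\in M(P(s,t))$ is nonempty and closed. It is bounded by Lemma 5(e), because $u\notin\{x,y\}$. Choose a pair in it that maximizes $s+t$, and write $P^*=P(s,t)$ and $C=M(P^*)$. Let $u'$ and $v'$ be the gates of $x$ and $y$ in $C$.

For $c\in C$, (1) gives $\delta(y,c)+\delta(c,u)=\delta(y,u)$. Subtracting $\delta(y,v')$ gives the first identity below, and the second is symmetric:
$$\delta(v',c)+\delta(c,u)=\delta(v',u),\qquad \delta(u',c)+\delta(c,v)=\delta(u',v).\tag{2}$$
For $c,c'\in C$, add the triangle inequalities for $\delta(c,c')$ through $u$ and through $v'$. By (2) this gives $\delta(c,c')\le\delta(v',u)$. So $\delta(v',u)$ is the diameter of $C$, and likewise so is $\delta(u',v)$.

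Subtracting the identities in (2) now shows that $\Delta_{u'v'}=\Delta_{uv}$ on $C$. Both functions are unchanged when their argument is replaced by its gate in $C$. Hence
$$\Delta_{u'v'}=\Delta_{uv}\quad\text{on }A.\tag{3}$$
It follows that $|\Delta_{u'v'}|$ is a positive constant, so $u'v'$ is an edge.

Suppose $u'=u$. Then $v'=v$ by (3), and $C=\{u,v\}$ by (2). For small $\eta>0$, consider the segment from $P^*+\eta x$ to $P^*+\eta y$. Along it $M\subseteq\{u,v\}$. By Lemma 5(c), $M=\{u\}$ at one end and $M=\{v\}$ at the other. So $M=\{u,v\}$ somewhere on the segment, contradicting the maximality of $s+t$.

Thus $u'\ne u$. Since $u'\in\mathcal B(x,u)$, we have $\delta(u',x)<\delta(u,x)$. Induction and (3) give $\Delta_{xy}=\Delta_{u'v'}=\Delta_{uv}$. ∎

### 3.3 Proof of the Structure Theorem

*Proof of Theorem 2.* Let $E$ be the set of cuts defined by edges, and label the two sides of each cut $\pm1$. By Lemma 6, every edge crosses exactly one cut, and all edges crossing a cut $e$ have the same length $w_e$.

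Since $A$ is finite, any two points are joined by a path of edges $x_0,\dots,x_k$ of total length $\delta(x_0,x_k)$. The cut of $x_ix_{i+1}$ has $x_0,\dots,x_i$ on one side and the rest of the path on the other. These $k$ cuts are therefore distinct, and they are exactly the cuts separating $x_0$ from $x_k$. So $A$ is a partial cube in $\{\pm1\}^E$, and $\delta$ is a weighted Hamming distance. The weights do not affect betweenness.

From the description of betweenness by issues we get the following observation.

$(\ast)$ If a gated set is not constant on $e$, then the gate of any $c\in A$ agrees with $c$ on $e$.

Let $C$ be antipodal. Let $E_C$ be the set of issues not constant on $C$, and let $\bar x$ denote $x\in C$ with these issues reversed. To a probability vector $Q$ on $C$, assign the set of probability vectors supported on $\{\bar x:x\in M(Q)\}$. This is well defined by Lemma 5(b). The correspondence has nonempty convex values and a closed graph. By Kakutani's theorem there is a $Q$ with
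$$\operatorname{supp}Q\subseteq\{\bar x:x\in M(Q)\}.$$

Suppose $M(Q)$ lies on one side of an issue $e\in E_C$. Then $Q$ is supported on the other side. That side is convex, so it contains $M(Q)$ by Lemma 5(b), a contradiction.

Hence $M(Q)\subseteq C$ is nonconstant on every issue of $E_C$. By $(\ast)$, each $c\in C$ is its own gate in $M(Q)$. So $C=M(Q)$, which is gated. The theorem of Knauer and Marc completes the proof. ∎

### 3.4 Merging Electorates

A rule is *safe under merging* if $\mathcal G(P+Q)\in\mathcal B(\mathcal G(Q),\mathcal G(P))$ for all profiles $P,Q$. In words, it is safe to add any profile that elects the status quo, such as the ballots that installed it.

**Theorem 7.** *A domain admits a base rule that has vanishing bias and is safe under merging if and only if it is an arrangement domain.*

*Proof.* Linear rules have finite price. They are safe under merging because each $F_e$ is additive and ties are broken in a fixed direction.

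Conversely, let $\mathcal G$ have both properties, and embed $A$ in $\{\pm1\}^E$ by Theorem 2. For each $e$, the sets $U_e^\pm=\{P:\mathcal G(P)_e=\pm1\}$ are closed under addition. Their convex hulls are disjoint. Otherwise the hulls would share a rational convex combination, and clearing denominators would give a profile in both sets.

A hyperplane therefore separates the two sets. As both are closed under positive integer multiples, some nonzero linear form $\ell_e$ is nonnegative on $U_e^+$ and nonpositive on $U_e^-$.

Let $\Omega$ be the open positive orthant. Each region of $\Omega$ contains a profile $P$, so its sign vector is $\mathcal G(P)\in A$. In the other direction, $M=\{r\}$ near the unit vector $r$. Choose $P\in\Omega$ there with all $\ell_e(P)\ne0$. Since $P\in R_r$, its sign vector is $r$. So the regions are exactly $A$. The hyperplanes meet $\Omega$ and are distinct, because they induce distinct cuts. ∎

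## 4 The Optimal Price of Safety

Throughout this section $A\subseteq\{\pm1\}^E$ carries a weighted Hamming distance. We fix a rule $\mathcal G$ and a real number $K>\kappa(\mathcal G)$.

### 4.1 A General Lower Bound

For an issue $e$, define the box and the open cone
$$\Lambda_e=\{\ell\in\mathbb R^A:1\le r_e\ell_r\le K\ \text{for all } r\},\qquad \Gamma_e=\{D\in\mathbb R^A:\ell\cdot D>0\ \text{for all }\ell\in\Lambda_e\}.$$
Call a coordinate $r$ of $D$ *favorable* if $r_eD_r>0$. Then $D\in\Gamma_e$ exactly when the $\ell_1$ norm of its favorable part exceeds $K$ times the norm of the rest.

**Lemma 8.** *Let $P$ and $P+D$ be nonzero and nonnegative, with $D\in\Gamma_e$. If some $x\in M(P)$ has $x_e=+1$, then every $x\in M(P+D)$ has $x_e=+1$.*

*Proof.* The conclusion implies the hypothesis at $P+D$, so we may move in steps. Choose $K'<K$ such that $\mathcal G$ is $(\varepsilon,K'\varepsilon)$-safe for arbitrarily small $\varepsilon$.

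Share the unfavorable part of $D$ proportionally among the favorable coordinates. This writes $D$ as a sum of vectors
$$r_e\,t\,r+J,\qquad t>0,\quad J_r=0,\quad |J|<t/K,\tag{4}$$
whose nonzero coordinates have the signs of $D$. Following small equal fractions of these vectors in turn gives a path from $P$ to $P+D$. It stays in the orthant, arbitrarily close to the segment.

It therefore suffices to treat a leg of the form (4) that is so short that the following holds: on the coordinate box spanned by its ends, the $\ell_1$ norm lies in some $[p,p']$ with $K'p'<Kp$.

Take $\varepsilon$ as above, so small that some integer $i$ satisfies $K'\varepsilon p'<t/i<K\varepsilon p$. Cut the leg into $i$ equal steps. Each step leads from some $P_1$ to $P_2=P_1+r_et'r+J'$, where $|J'|<\varepsilon p$ and $t'>K'\varepsilon p'$. Suppose $x\in M(P_1)$ has $x_e=+1$.

- If $r_e=+1$, apply Lemma 4 to $P_1$ and $Q=P_1+J'$. It gives $M(P_2)\subseteq\mathcal B(r,x)$, and this set is positive on $e$.
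- If $r_e=-1$, suppose some $x'\in M(P_2)$ has $x'_e=-1$. Apply Lemma 4 to $P_2$ and $Q=P_2-J'$. It gives $x\in\mathcal B(r,x')$, which contradicts $x_e=+1$. ∎

The classical argument from supermajority cycles [8] now applies to every rule.

**Proposition 9.** *Suppose no alternative is positive on all of the issues $e_1,\dots,e_k$, but for each $i$ some $a_i$ is positive on all of them except $e_i$. Then $\kappa(A)\ge k-1$.*

*Proof.* Suppose $\kappa(\mathcal G)<K<k-1$. Put $P=\sum_ja_j$ and $P_i=\eta\sum_{j\ne i}a_j$. By Lemma 5(b), $M(P_i)$ is positive on $e_i$. For small $\eta>0$ we have $P-P_i\in\Gamma_{e_i}$. By Lemma 8, $M(P)$ is positive on every $e_i$, a contradiction. ∎

So both bounds in Example 1 are exact. Rankings of $m$ candidates have price $m-1$, by a cycle of $m$ comparisons, and bundles have price $k-1$.

### 4.2 Generic Domains

A *generic domain of rank $d\ge2$* is the set of topes of a uniform oriented matroid of rank $d$ on $n>d$ elements, with a weighted Hamming distance. For $d=3$, these are the regions of a simple pseudoline arrangement, drawn on the sphere. We use three standard facts [3].

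- **(U1)** On any $d+1$ issues, the topes show all sign patterns except one opposite pair. In particular, they show all patterns on any $d$ issues.
- **(U2)** Let $X\in\{+1,0,-1\}^E$. If filling the zeros of $X$ from any tope always gives a tope, then $X$ is a covector [3, Theorem 4.2.13]. A nonzero covector has fewer than $d$ zeros.
- **(U3)** There are $2\sum_{i<d}\binom{n-1}{i}$ topes. No $n$ linear hyperplanes in $\mathbb R^d$ have more regions.

Call $\mathcal G$ *semialgebraic* if the orthant without the origin has a partition into semialgebraic cones $C_x$ such that $\mathcal G$ elects $x$ on the profiles in $C_x$.

**Theorem 10 (Exact price).** *Let $A$ be a generic domain of rank $d$, and let $K>\kappa(\mathcal G)$. Suppose that $d\le3$ or that $\mathcal G$ is semialgebraic. Then $A$ has a $K$-chart by linear hyperplanes in $\mathbb R^d$. In particular,*
$$\boxed{\ \kappa(A)=\lambda(A)\quad\text{for generic domains of rank at most }3\ }$$
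*and this price is finite if and only if the oriented matroid is realizable.*

*Proof.* Let $N=|A|$, and let $Z=\{P:M(P)=A\}$ be the set of complete ties. A *chord* is a difference of two points of $Z$. By Lemma 8, no chord lies in any $\pm\Gamma_e$. We find a tangent space of $Z$ and take the quotient by it.

*Step 1: $Z$ is large.* Suppose $M(P)$ is nonconstant on $d$ issues. Let $X$ record the constant signs of $M(P)$, with zeros elsewhere. By $(\ast)$, filling these zeros from a tope gives the gate of that tope. So $X=0$ by (U2), every tope is its own gate, and $P\in Z$.

Fix issues $e_1,\dots,e_d$. For each $s\in\{\pm1\}^d$, choose a tope $r^s$ with pattern $s$ on them. Define
$$\Psi(y)=\sum_s\Big(\prod_{i=1}^d\frac{1+s_iy_i}{2}\Big)r^s,\qquad y\in[-1,1]^d .$$
On the face $y_i=\pm1$, the vector $\Psi(y)$ is supported on the $\pm$ side of $e_i$, and so $M(\Psi(y))$ lies on that side. By compactness, there is an $\eta>0$ such that the same holds for $M(\Psi(y)+p)$ for all $p\in[0,\eta]^A$.

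Let $R_i^\pm$ be the union of the $R_x$ with $x_{e_i}=\pm1$, and put
$$f_i(P)=\operatorname{dist}(P,R_i^-)-\operatorname{dist}(P,R_i^+).$$
This continuous function vanishes exactly when $M(P)$ is nonconstant on $e_i$. On the face $y_i=\pm1$, the value $f_i(\Psi(y)+p)$ has sign $\pm$. By the Poincaré–Miranda theorem, for each $p$ there is a $y$ at which all $f_i(\Psi(y)+p)$ vanish. With the compact set $Z_0=Z\cap\{1\le|P|\le1+N\eta\}$, we obtain
$$[0,\eta]^A\subseteq Z_0-\Psi([-1,1]^d).\tag{5}$$

*Step 2: a tangent space.* We claim that some subspace $T$ of dimension $N-d$ consists of limits of multiples of chords.

Suppose first that $d\le3$. We choose topes $r^1,\dots,r^d$ such that every vector of $\{\pm1\}^d$ equals $\pm(r^1_e,\dots,r^d_e)$ for some issue $e$.

- For $d=2$, take the patterns $(+,+)$ and $(+,-)$ on two issues.
- For $d=3$, orient four issues so that the missing pair in (U1) is $\pm(+,+,+,-)$. Take the patterns $(+,+,+,+)$, $(+,+,-,-)$ and $(+,-,+,-)$.

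Every nonzero vector of $\mathbb R^A$ supported on $r^1,\dots,r^d$ then lies in some $\pm\Gamma_e$. Let $\pi$ delete these $d$ coordinates. The unit vectors outside all the cones $\pm\Gamma_e$ form a compact set on which $\pi$ does not vanish. So there is a $c>0$ with $|\pi D|\ge c|D|$ for every chord $D$.

Thus $Z_0$ is the graph of a Lipschitz map $g$ on the compact set $Y=\pi(Z_0)\subseteq\mathbb R^{N-d}$. By (5), a Lipschitz image of $Y\times[-1,1]^d$ has positive volume in $\mathbb R^N$. Hence $Y$ has positive measure.

Extend $g$ to a Lipschitz map on $\mathbb R^{N-d}$. By the theorems of Rademacher and Lebesgue, $g$ is differentiable at some density point of $Y$. At a density point, every direction is a limit of directions to points of $Y$. So the graph of the derivative is the required $T$.

Suppose now that $\mathcal G$ is semialgebraic. By Lemma 5(a), $R_x$ is the closure of the relatively open set where $M=\{x\}$. Also $\operatorname{int}C_x\subseteq R_x$, and the interiors of the cones are together dense in the orthant. It follows that $R_x$ is the closure of $\operatorname{int}C_x$. So $Z_0$ is semialgebraic, and by (5) its dimension is at least $N-d$. It therefore contains a $C^1$ manifold of dimension $N-d$, and we let $T$ be a tangent space of this manifold.

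*Step 3: the chart.* Each $\Gamma_e$ is an open cone containing no chord, so $T\cap\Gamma_e=\emptyset$. If $\Lambda_e$ missed $T^\perp$, strict separation would give a vector of $T$ that is positive on all of $\Lambda_e$, and this vector would lie in $\Gamma_e$. So we can choose $\ell_e\in\Lambda_e\cap T^\perp$.

The $\ell_e$ are linear forms on $\mathbb R^A/T\cong\mathbb R^d$. Let $\varphi(r)$ be the class of the unit vector $r$. Then $1\le r_e\ell_e(\varphi(r))\le K$ for all $r$ and $e$. So every $r\in A$ is a region of this arrangement, and by (U3) there are no other regions. This is a $K$-chart.

For $d\le3$ we get $\lambda(A)\le\kappa(A)$, and Theorem 1 gives equality. The last claim follows because the topes determine the oriented matroid. ∎

For example, Ringel's non-stretchable simple arrangement of nine pseudolines [14] gives a COM with 74 alternatives and infinite price.

### 4.3 The Hardness of Safe Design

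**Corollary 11.**

(a) *Deciding whether a domain has finite price is $\exists\mathbb R$-hard, and hence NP-hard, even for shortest-path metrics of planar graphs.*

(b) *For infinitely many $N$, some domain with $N$ alternatives has a finite price of at least $2^{2^{\Omega(\sqrt N)}}$.*

*Proof.* (a) Realizability of uniform oriented matroids of rank 3 is $\exists\mathbb R$-complete [12, 16]; see [10] for an exposition. The tope graph is planar, has $n^2-n+2$ vertices, and can be computed in polynomial time. Apply Theorem 10.

(b) By [7], for infinitely many $n$ there are $n$ points in general position in the plane such that every integer configuration of the same order type has a coordinate of size $2^{2^{\Omega(n)}}$. Let $A$ be the set of topes of their oriented matroid. Its price is finite. Put $K=\kappa(A)+1$, and take a $K$-chart in $\mathbb R^3$ from Theorem 10.

Use as coordinates three forms $\ell_e$ whose determinant has maximal absolute value. By Cramer's rule, every $\ell_e$ then has coefficients in $[-1,1]$. Every $\varphi(r)$ has coordinates in $[-K,K]$.

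Put $L=\lceil4K\rceil$, and round $L\ell_e$ to an integer vector $c_e$. This changes its value at each $\varphi(r)$ by at most $3K/2<L$, so no sign changes. By (U3), the $c_e$ realize the same oriented matroid.

The all-positive region has at most $n$ extreme rays, each spanned by a cross product of two of the $c_e$. The sum $p$ of these generators is an interior integer point of size $O(nL^2)$. The points $c_e/(c_e\cdot p)$ lie in a plane and have the given order type, up to reflection. Drop a coordinate in which $p$ is nonzero, and clear denominators. This gives an integer configuration with coordinates at most $(nL)^{O(n)}$. Hence $K\ge2^{2^{\Omega(n)}}$, while $N=n^2-n+2$. ∎

Theorem 10 fails without genericity.

**Example 2 (Finite price without a chart).** Take a Pappus configuration of nine lines with no further concurrences. Let $p_1,p_2,p_3$ be the triple points on one of its lines. Rotate this line about $p_1$ by a small angle $\eta$, so that $p_2$ and $p_3$ open into small triangles. Let $g$ be another line through $p_3$. Bend $g$ smoothly by $O(\eta)$, within a fixed small neighborhood of $p_3$, so as to close the triangle there.

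Let $A$ be the set of topes of the resulting pseudoline arrangement. It violates Pappus's theorem. Since a COM is determined by its topes [1, Proposition 1], $A$ is not an arrangement domain.

The pseudolines are the zero sets of positively homogeneous functions $f_e$ on $\mathbb R^3$. All are linear, except that $f_g$ has an additional $O(\eta)$-Lipschitz term. The only regions that shrink with $\eta$ lie near $\pm p_2$, which is not on $g$. So each region $r$ contains a unit vector $\varphi(r)$ whose distance from the plane of $g$ is bounded below independently of $\eta$.

For a fixed small $\eta$, all the quotients
$$r_e\big(f_e(z+t\varphi(r))-f_e(z)\big)/t\qquad(z\in\mathbb R^3,\ t>0)$$
therefore lie between two positive constants. Define a rule as in Section 2.3, with $F_e(P)=f_e\big(\sum_rP_r\varphi(r)\big)$. After rescaling the $f_e$, the safety argument of Theorem 1 applies unchanged. Hence $\kappa(A)<\infty$.

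## 5 Discussion and Outlook

Read as a question about vanishing bias on finite spaces, the conjecture of [11] holds on all arrangement domains and fails outside COMs. For a designer, the way a question is posed can decide whether virtual votes work. Among $m\ge3$ candidates, with $0<k<m$, committees of *at most* $k$ members have price $k$, while committees of *exactly* $k$ members admit no rule with vanishing bias.

Our impossibility results concern the virtual-vote mechanism, and do not rule out other mechanisms. Several questions remain open.

- **Between the inclusions.** We do not characterize finite price among all COMs. We also do not know whether a domain with vanishing bias must have finite price.
- **Higher rank.** For $d\ge4$, Theorem 10 covers only semialgebraic rules. A counterexample among general rules would need a set of complete ties with no tangent space of codimension $d$.
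- **Infinite domains.** The proof of Theorem 2 uses edges. It is natural to ask whether every compact space that admits vanishing bias embeds isometrically in $L^1$; see [6] for background on such embeddings.
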